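# The Bahadur-Kiefer theorem with pointwise normalization

Claude

*Autonomous unpublished manuscript*

The Bahadur-Kiefer theorem compares the supremum norm of the Bahadur-Kiefer process $R_n$ with that of the uniform empirical process $\alpha_n$. We make the comparison point by point, dividing $R_n(t)$ by $(|\alpha_n(t)|\vee a_n)^{1/2}$, where $a_n=o((\log\log n)^{-1/2})$. The weak version of the theorem survives if and only if $n^{1/2}a_n/\log n\to\infty$. For non-increasing $a_n$, the strong version survives if and only if $a_n=n^{-o(1)}$. For $a_n=n^{-\gamma}$, $0<\gamma<\frac12$, the statistic tends to 1 in probability, but its limsup is $(1+2\gamma)^{1/2}$ almost surely. In this case we also find the growth exponent of the number of exceptional sample sizes, and the limit distribution, which is a Gumbel law shifted by the logarithm of a Rayleigh variable.

AMS 2020 subject classifications. 62G30, 60F15, 60G70.

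Key words and phrases. Bahadur-Kiefer process, self-normalization, strong law, excursions, extreme values.

Running head: Pointwise Bahadur-Kiefer theorem.

&nbsp;

Consider independent random variables $U_1,U_2,\dots$, uniformly distributed on $(0,1)$. Write $F_n$ for the empirical distribution function of the first $n$ of them and $Q_n$ for its left-continuous inverse, with $Q_n(0)=0$. The empirical, quantile and Bahadur-Kiefer processes are

$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \beta_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n(t)=\alpha_n(t)+\beta_n(t),\qquad 0\le t\le1 .$$

The study of $R_n$ began with Bahadur (1966). With $\|\cdot\|$ the supremum norm on $[0,1]$, its central result is

$$\lim_{n\to\infty}\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}=1\quad\text{a.s.}\tag{1}$$

Kiefer (1970) obtained convergence in probability. The almost sure upper bound is due to Shorack (1982) and the lower bound to Deheuvels and Mason (1990); Einmahl (1996) found a short proof of the latter. Versions for the tail are given in Einmahl and Mason (1988) and Varron (2012), and an extended representation in Deheuvels (2000).

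At a fixed point $t$, the natural scale of $n^{1/4}R_n(t)$ is $|\alpha_n(t)|^{1/2}$; see Kiefer (1967). This suggests that (1) might be improved by replacing the ratio of the suprema with the supremum of the ratio. Some floor in the denominator is needed, since $\alpha_n(1)=0\ne R_n(1)$. So we set

$$S_n=\frac{n^{1/4}}{(\log n)^{1/2}}\sup_{0\le t\le1}\frac{|R_n(t)|}{(|\alpha_n(t)|\vee a_n)^{1/2}},\tag{2}$$

where the constants $a_n$ satisfy

$$a_n>0,\qquad a_n(\log\log n)^{1/2}\to0.\tag{3}$$

Almost surely $S_n$ eventually dominates the expression in (1), and it increases when $a_n$ is lowered. In this note we determine how far $a_n$ can be lowered. The weak and the strong version of (1) turn out to have very different answers. The relevant conditions are

$$n^{1/2}a_n/\log n\to\infty\tag{4}$$

and

$$\log(1/a_n)/\log n\to\gamma\in[0,\tfrac12].\tag{5}$$

THEOREM 1. *Assume* (3).

(a) *$S_n\to1$ in probability if and only if* (4) *holds.*

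(b) *If* (4) *and* (5) *hold, then*

$$\liminf_{n\to\infty}S_n=1,\qquad\limsup_{n\to\infty}S_n=(1+2\gamma)^{1/2}\quad\text{a.s.},\tag{6}$$

*and for every $\lambda$ with $1<\lambda<(1+2\gamma)^{1/2}$,*

$$\lim_{N\to\infty}\frac{\log\#\{n\le N:S_n>\lambda\}}{\log N}=\frac{3-\lambda^2}{2}\quad\text{a.s.}\tag{7}$$

(c) *If $a_n$ is non-increasing, then $S_n\to1$ a.s. if and only if $\log(1/a_n)=o(\log n)$.*

As $\lambda$ increases to $(1+2\gamma)^{1/2}$, the exponent in (7) decreases only to $1-\gamma\ge\frac12$. For any larger $\lambda$ the exceptional set is finite.

THEOREM 2. *Assume* (5) *with $\gamma>0$, and $n^{1/2}a_n/(\log n)^3\to\infty$. Then for every $x\in\mathbb R$,*

$$\lim_{n\to\infty}P\Big((S_n^2-1)\log n-3\log\log n-\log(8\gamma^2/\pi)\le2x\Big)=E\exp(-Le^{-x}),\tag{8}$$

*where $P(L>z)=e^{-z^2/2}$, $z\ge0$.*

The law of $L$ is that of the local time at zero of a Brownian bridge.

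Informally, the results arise as follows. The set where $|\alpha_n|$ is of order $a$ has length of order $a$. On it, $R_n$ is an increment of $\alpha_n$ over an interval of length about $an^{-1/2}$. Every order of magnitude $a$ therefore supplies about $n^{1/2}$ increments, which explains the constant 1 and the local time. But while $n$ runs from $N$ to $2N$ this set moves, and it meets about $N^{1/2}/a$ such intervals. This explains the limsup.

We know of no earlier treatment of (2). Limit laws for suprema with a deterministic standardization go back to Darling and Erdős (1956); for standardized increments see Kabluchko (2007). A related almost sure phenomenon was found by Deheuvels (1997): near a fixed point, the increments of $\alpha_n$ and $\beta_n$ may have different rates. Our distributional results use the classical decomposition of $\alpha_n$ at its zeros (Dwass (1961, 1974)), together with the observation that $R_n$ splits at the same points. The use of Mallows' inequality to produce large increments in short intervals is taken from Einmahl (1996). The upper bound in (6) comes from a standard uniform version of the theorem of Stute (1982).

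Besides (1) and textbook inequalities, we need the facts listed below. The letter $C$ denotes constants that may change from line to line, $B$ is a standard Brownian motion, $\varphi$ is the standard normal density, and $\Pi$ is a Poisson process of rate 1 with arrival times $T_1<T_2<\cdots$ and $T_0=0$. Put

$$D_n=n^{1/2}\alpha_n,\qquad W_n=-n^{1/2}\beta_n,\qquad k=k_n=n^{1/2}a_n,\qquad\Omega_n(h)=\sup_{|t-s|\le h}|D_n(t)-D_n(s)|.$$

FACT 1 (Mogul'skii (1979)). Almost surely, $\liminf_n(\log\log n)^{1/2}\|\alpha_n\|>0$.

FACT 2 (Mason, Shorack and Wellner (1983); see Shorack and Wellner (1986, Section 14.2)). For $0<h\le\delta\le\frac12$ and $z>0$,

$$P(\Omega_n(h)\ge z)\le\frac{20}{h\delta^3}\exp\Big(-\frac{(1-\delta)^4z^2}{2(nh+z/3)}\Big).$$

FACT 3 (Mallows (1968)). The coordinates $N_i$ of a multinomial vector satisfy $P(\bigcap_i\{N_i\le x_i\})\le\prod_iP(N_i\le x_i)$ for any numbers $x_i$.

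FACT 4 (classical; see Dwass (1961, 1974)). Let $\zeta$ be the first positive zero of $s-\Pi(s)$. Let $r_0=1$ and $r_m=P(\Pi(m)=m)$, so that $r_m\sim(2\pi m)^{-1/2}$. Then $\zeta<\infty$ a.s. and $P(\zeta=m)=r_m/m$ for $m\ge1$.

FACT 5 (Komlós, Major and Tusnády (1975, 1976); see Ethier and Kurtz (1986, Section 7.5)). There are constants $C_1,C_2,C_3>0$ and a coupling of $\Pi$ and $B$ such that for $b\ge2$ and $z>0$,

$$P\Big(\sup_{0\le s\le b}|s-\Pi(s)-B(s)|>C_1\log b+z\Big)\le C_2e^{-C_3z}.$$

FACT 6 (Pickands (1969)). For a fixed bounded interval $I\subset[0,\infty)$ of length $|I|>0$,

$$P\Big(\sup_{s\in I}|B(s+1)-B(s)|>u\Big)\sim2|I|\,u\varphi(u),\qquad u\to\infty .$$

FACT 7 (easy). For $u\ge1$,

$$P\big(|B(s')-B(s)|>u\text{ for some }s,s'\in[0,5]\text{ with }|s'-s|\le1\big)\le Cu^2e^{-u^2/2}.$$

To check Fact 7, cover $[0,5]$ by cells of length $u^{-2}$. Fix the cells containing $s$ and $s'$, and suppose that $i\le u^2$ whole cells lie between them. The oscillation of $B$ over one cell has a bounded exponential moment of order $u$. Hence Markov's inequality bounds the probability for this pair of cells by $Ce^{i/2-u^2}$. Now sum over $i$ and over the $O(u^2)$ choices of the first cell.

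In the above notation,

$$S_n=\sup_{0\le t\le1}\frac{|D_n(t)-W_n(t)|}{((|D_n(t)|\vee k_n)\log n)^{1/2}}.\tag{9}$$

Since $nF_n(Q_n(t))=\lceil nt\rceil$ and $Q_n(t)=t-W_n(t)/n$, we have almost surely

$$|D_n(Q_n(t))-W_n(t)|\le1,\qquad|D_n(t)-W_n(t)|\le1+\Omega_n(|W_n(t)|/n).\tag{10}$$

By (3) and Fact 1, eventually $a_n\le\|\alpha_n\|$. So (1) gives

$$\liminf_{n\to\infty}S_n\ge1\quad\text{a.s.}\tag{11}$$

We next describe the distribution of $S_n$ through excursions. For $s\ge0$ let

$$Y(s)=s-\Pi(s),\qquad V(s)=T_{\lceil s\rceil}-s,\qquad Z(s)=\frac{|V(s)-Y(s)|}{(|Y(s)|\vee k)^{1/2}}.$$

Given $Y(n)=0$, the process $(Y(nt),V(nt))_{0\le t\le1}$ has the law of $(-D_n,-W_n)$. Thus $(\log n)^{1/2}S_n$ has the conditional law of $\sup_{s\le n}Z(s)$.

The zeros of $Y$ are integers, and they cut $\Pi$ into independent, identically distributed pieces, which we call excursions. The first excursion has length $\zeta$ and contains exactly the arrivals $T_1,\dots,T_\zeta$. It therefore determines $V$, as well as $Y$, on $(0,\zeta]$. In the same way, every later excursion determines $Z$ on its own time interval. For a measurable set $A$ of excursions, $P(A)$ denotes the probability that the first excursion belongs to $A$.

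LEMMA 1. *Let $A_n$ be sets of excursions, and let $M_n$ be the number of excursions in $[0,n]$ that belong to $A_n$, under the conditional law given $Y(n)=0$.*

(i) *$EM_n\le Cn^{1/2}P(A_n)$.*

(ii) *Suppose that $A_n\subset\{\zeta\le m_n\}$ with $m_n=o(n)$, and that $n^{1/2}P(A_n)\to z\in(0,\infty]$. Then $P(M_n=0)\to Ee^{-zL}$. The same holds along subsequences.*

PROOF. Let $g(m)=P(A_n,\zeta=m)$. Any $l$ selected excursions leave $l+1$ gaps, each a possibly empty union of excursions. Hence, with $*$ denoting convolution,

$$E\binom{M_n}{l}=\frac{(g^{*l}*r^{*(l+1)})(n)}{r_n}.\tag{12}$$

From $r_m\sim(2\pi m)^{-1/2}$ and the beta integral we obtain

$$r^{*(l+1)}(m)\sim\frac{2^{-(l+1)/2}\,m^{(l-1)/2}}{\Gamma((l+1)/2)}.$$

In particular $r*r$ is bounded, which proves (i).

In (ii), first let $z<\infty$. The sequence $g^{*l}$ has total mass $P(A_n)^l$ and is supported by $[0,lm_n]$. So (12) converges to

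$$\frac{z^l\,2^{-l/2}\pi^{1/2}}{\Gamma((l+1)/2)}=\frac{z^l\,2^{l/2}\Gamma(1+l/2)}{l!}=\frac{z^lEL^l}{l!}.$$

The Bonferroni inequalities now give $P(M_n=0)\to\sum_l(-z)^lEL^l/l!=Ee^{-zL}$. The law of an excursion has no atoms, so the case $z=\infty$ follows by passing to subsets of $A_n$. $\square$

We turn to a single excursion. Let $\tau=\inf\{s:Y(s)<0\}$. Since $Y$ has no upward jumps, it is positive on $(0,\tau)$ and negative on $[\tau,\zeta)$. For a threshold $u>0$ put

$$A^+=\Big\{\sup_{0\le s<\tau}Z(s)>u\Big\},\qquad A^-=\Big\{\sup_{\tau\le s\le\zeta}Z(s)>u\Big\}.$$

Given $\zeta$, reflecting the arrivals by $s\mapsto\zeta-s$ preserves the law of the excursion. The reflection replaces $(Y(s),V(s))$ by $(-Y(\zeta-s),-V(\zeta-s))$, except at finitely many points. These points do not affect the suprema, because $(Y,V)$ is right-continuous at arrivals and left-continuous at integers. Thus *$A^+$ and $A^-$ have the same conditional probability given $\zeta$.*

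For an integer $y\ge1$ let $\tau_y$ be the first time at which $Y=y$; it is an integer. Reversing the order of the first $j$ increments of $Y$ and using the hitting time theorem, we get

$$P(j<\tau,\,Y(j)=y)=P(\tau_y=j)=\frac yjP(Y(j)=y)\le Cyj^{-3/2}.$$

As $\tau_y<\infty$ a.s., it follows that

$$\sum_{j\ge1}P(j<\tau,\,Y(j)=y)=1,\qquad\sum_{j>m}P(j<\tau,\,Y(j)=y)\le Cym^{-1/2}.\tag{13}$$

Optional stopping of the martingale $Y$ at $\tau\wedge\tau_y$ gives

$$1/(ey)\le P(\tau_y<\tau)\le1/y.\tag{14}$$

Here the upper bound uses $Y(\tau)\ge-1$. For the lower bound, start at time 1 on the event $\{Y(1)=1\}$, which has probability $e^{-1}$.

Whenever $Y(s)>0$, we have

$$V(s)=\inf\{w>0:Y(s+w)\le w\},\qquad|V(s)-Y(s+V(s))|\le1.\tag{15}$$

So at such times $Z(s)$ is a functional of the present and future of $Y$. Let $P_y$ refer to $Y$ started at an integer $y\ge0$, with $V$ given by (15). For $y\ge1$, the strong Markov property at $\tau_y$, (14) and Fact 4 yield

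$$P_y(A^+)\le ey\,P(A^+),\qquad P_y(\zeta>m)\le ey\,P(\zeta>m)\le Cym^{-1/2}.\tag{16}$$

In the next two lemmas we assume (4) and take $k$ to be an integer. Rounding $k$ changes $S_n$ by a factor $1+O(1/k)=1+o(1/\log n)$, which affects none of our assertions. Define stopping times by

$$s_0=0,\qquad s_{i+1}=s_i+(Y(s_i)\vee k).$$

The intervals $[s_i,s_{i+1})$ with $s_i<\tau$ are called *blocks*, and $Y(s_i)$ is the *level* of the block. Let $\nu(I)$ be the expected number of blocks with level in $I$.

LEMMA 2. *We have $\nu([0,2k])\le5$. Uniformly in $2k\le y'\le y''$,*

$$\nu([y',y''])=(1+o(1))\log(y''/y')+O(1),$$

*and the blocks with $s_i>m$ contribute at most $Cy''m^{-1/2}$ to this expectation.*

PROOF. Assign to the $i$th block the integers in $(s_i,s_{i+1}]$. A block of level at most $2k$, unless it is the last block, is assigned at least $k$ integers $j<\tau$, all with $Y(j)\le4k$. By (13), $\nu([0,2k])\le1+4k/k$.

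Call a block of level $y$ and length $b=y\vee k$ *calm* if $|Y-y|\le b^{2/3}$ on its closure. Given the past, this fails with probability at most $2\exp(-b^{1/3}/3)$, by Bernstein's maximal inequality. Put

$$H(I)=\sum_{0<j<\tau}\frac{1\{Y(j)\in I\}}{Y(j)}.$$

By (13), $EH(I)$ is the sum of $1/y$ over the positive integers in $I$.

A calm block with level in $[y',y'']$ ends before $\tau$ and contributes $1+o(1)$ to $H([y'/2,2y''])$. This gives the upper bound for $\nu([y',y''])$. Restricting the sum to $j>m$ and using the second part of (13) gives the last assertion.

For the lower bound consider $H([2y',y''/2])$. A calm block contributes at most $1+o(1)$ if its level is in $[y',y'']$, and nothing otherwise. By (13), the expected number of blocks of any one level is at most 1. So the expected contribution of the blocks that are not calm is at most

$$\sum_{y\ge0}2(y\vee k)\exp(-(y\vee k)^{1/3}/3)=o(1).\qquad\square$$

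LEMMA 3. *Let $\log n\le u^2\le2\log n$, $0\le y\le n$, $b=y\vee k$ and $\eta=(k^{-1}\log n)^{1/2}$. Let $G(I)$ be the event that $Z(s)>u$ for some $s$ with $s/b\in I$ and $Y(s)>0$. Then for large $n$,*

$$P_y(G([0,1)))\le Cu^2\exp(-\tfrac12u^2(1-C\eta)).\tag{17}$$

*For a fixed interval $I\subset[0,3]$ of positive length, uniformly in $2k\vee(\log n)^6\le y\le n$,*

$$P_y(G(I))\sim2|I|\,u\varphi(u).\tag{18}$$

PROOF. By Fact 5 and a union bound for Brownian increments, outside an event of probability $O(n^{-3})$ we have for all $s,s'\in[0,5b]$

$$|Y(s)-y-B(s)|\le C\log n,\qquad|B(s')-B(s)|\le C((1+|s'-s|)\log n)^{1/2}.$$

The exceptional probability is negligible in both (17) and (18), so we assume these inequalities. They imply

$$|Y(s)-y|\le C(b\log n)^{1/2}\le C\eta b,\qquad0\le s\le5b.\tag{19}$$

Let $s\le3b$ and $Y(s)>0$. Since $Y(s+2b)\le2b$, (15) shows that $V(s)\le2b$. The second part of (15) then gives

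$$V(s)=y+O((b\log n)^{1/2}),\qquad V(s)-Y(s)=B(s+V(s))-B(s)+O(\log n).$$

In particular $V(s)\le b(1+C\eta)$. Also $Y(s)\vee k\ge b(1-C\eta)$ and $\log n\le\eta ub^{1/2}$. Now (17) follows from Fact 7 and Brownian scaling.

If $y\ge2k\vee(\log n)^6$, then $b=y$ and $Y\ge k$ on $[0,5b]$. The same estimates give, for $s\le3y$,

$$Z(s)=y^{-1/2}|B(s+y)-B(s)|+O(y^{-1/4}(\log n)^{3/4}).$$

The error is $O((\log n)^{-3/4})=o(1/u)$, so (18) follows from Fact 6. $\square$

PROOF OF THEOREM 1(a). Assume (4). Fix $\lambda\in(1,2^{1/2})$ and take $u=\lambda(\log n)^{1/2}$. By (14), a block of level above $n$ occurs with probability at most $1/n$. By Lemma 2, $\nu([0,n])=O(\log n)$. Applying (17) at the start of each block, we find $P(A^+)\le n^{-\lambda^2/2+o(1)}$. The same bound holds for $A^-$, so Lemma 1(i) gives

$$P(S_n>\lambda)\le n^{(1-\lambda^2)/2+o(1)}.\tag{20}$$

Together with (11), this proves that $S_n\to1$ in probability.

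Now suppose that (4) fails, so that $k_n\le c\log n$ along a subsequence, for some $c>0$. Since $\rho-\log(1+\rho)<\rho^2/2$ for $\rho>0$, we can choose $\rho>c^{-1/2}$ with

$$c(\rho-\log(1+\rho))<\tfrac12 .$$

Put $y=\lceil c\log n\rceil$ and $w=\lceil(1+\rho)y\rceil$. Let $A_n$ be the event that

- $\tau_y<\tau$ and $\tau_y\le n^{1/2}$;
- there are exactly $y-1$ arrivals in $(\tau_y,\tau_y+w]$;
- $\zeta\le\tau_y+w+n^{1/2}$.

The second requirement keeps $Y$ positive on that interval and gives $Y(\tau_y+w)=w+1$. By (13), (14), (16) and Stirling's formula,

$$P(A_n)\ge\Big(\frac1{ey}-Cyn^{-1/4}\Big)\frac{e^{-w}w^{y-1}}{(y-1)!}\,(1-o(1))=n^{-c(\rho-\log(1+\rho))+o(1)}.$$

Thus $n^{1/2}P(A_n)\to\infty$. On $A_n$ we have $V(\tau_y)>w$, and hence $Z(\tau_y)>\rho y^{1/2}$ along the subsequence. By Lemma 1(ii), $P(S_n>\rho c^{1/2})\to1$ along the subsequence, and $\rho c^{1/2}>1$. $\square$

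PROOF OF THEOREM 2. Take

$$u^2=\log n+3\log\log n+\log(8\gamma^2/\pi)+2x,\qquad q=2u\varphi(u),\qquad m=n/\log n .$$

Then $2\gamma qn^{1/2}\log n\to e^{-x}$. The main step is to show that

$$P(A^+)\sim P(A^+,\,\zeta\le m)\sim\gamma q\log n.\tag{21}$$

Put $y_-=2k\vee(\log n)^6$ and $y_+=n^{1/2}/(\log n)^2$. Call a block *central* if its level lies in $[y_-,y_+]$. By Lemma 2 and (5), the expected number of central blocks is $(\gamma+o(1))\log n$, and those starting after time $m/3$ contribute $o(1)$ to it. The expected number of other blocks of level at most $\lceil n^{1/2}\log n\rceil$ is $O(\log\log n)$.

Since $k/(\log n)^3\to\infty$, we have $u^2\eta\to0$, so the bound in (17) is $O(uq)$. Using (14), (17) and (18), we obtain

$$P(A^+)\le\frac1{n^{1/2}\log n}+O(uq\log\log n)+(\gamma+o(1))q\log n=(\gamma+o(1))q\log n.\tag{22}$$

For the lower bound, consider a central block of level $y$ that starts by time $m/3$. Measure time from its start, and define

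$$\begin{aligned}
E_1&=G([0,1))\cap\{y/2\le Y\le2y\text{ on }[0,3y]\},\\
E_2&=G([1,3))^c,\\
E_3&=\{Z\le u\text{ on }[3y,\tau)\}\cap\{\zeta\le3y+m/3\}.
\end{aligned}$$

The following estimates are uniform in $y\in[y_-,y_+]$. By (18) and (19), $P_y(E_1)\sim q$. By (18) again,

$$P_y(E_1\cap E_2^c)\le P_y(G([0,1)))+P_y(G([1,3)))-P_y(G([0,3)))=o(q).$$

If $Y(3y)\le2y$, then (15) gives $s+V(s)\le3y$ for all $s<y$ with $Y(s)>0$. Hence $E_1$ is determined by the path up to time $3y$. The Markov property at that time, (16) and (22) give

$$P_y(E_1\cap E_3^c)\le P_y(E_1)\cdot Cy_+(n^{-1/2}+m^{-1/2})=o(q).$$

Thus $P_y(E_1\cap E_2\cap E_3)\sim q$.

On $E_1\cap E_2\cap E_3$ the whole excursion has length at most $m$, and our block is the last one containing a time $s<\tau$ with $Z(s)>u$. So these events are disjoint for different blocks. Summing over the blocks gives $P(A^+,\zeta\le m)\ge(\gamma-o(1))q\log n$. With (22), this proves (21).

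By symmetry, (21) also holds for $A^-$. We claim that $P(A^+\cap A^-)=o(P(A^+))$. Since $\Pi(\tau-)<\tau<\Pi(\tau)$, we have $T_{\lceil s\rceil}\le\tau$ for $s<\tau$ and $T_{\lceil s\rceil}\ge\tau$ for $s\ge\tau$. The first inequality shows that $A^+$ is determined by the path up to time $\tau$. The second shows that $V$, like $Y$, takes values in $[-(\zeta-\tau),0]$ on $[\tau,\zeta]$. Hence $A^-$ forces $\zeta-\tau>uk^{1/2}$. Because $Y(\tau)\ge-1$, the conditional probability of this, given the path up to time $\tau$, is at most $P(\tau_1>uk^{1/2})\to0$. The claim follows.

For $A=A^+\cup A^-$ we now have

$$n^{1/2}P(A,\,\zeta\le m)\to e^{-x},\qquad n^{1/2}P(A,\,\zeta>m)\to0.$$

Apply Lemma 1(ii) to the first set of excursions and Lemma 1(i) to the second. This gives $P((\log n)^{1/2}S_n\le u)\to E\exp(-Le^{-x})$, which is (8). $\square$

For the almost sure statements we have to follow the sample as $n$ grows. We locate a large increment of $D_N$ at a point $t$, and then wait until $|D_n(t)|$ has the size at which $R_n(t)$ reproduces that increment.

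LEMMA 4. *Let $0<\theta<\frac12$ and $0<\lambda<(2-2\theta)^{1/2}$. For every sufficiently small $\delta>0$, the following holds with probability $1-O(N^{-\delta/2})$. There are a point $t$ and at least $N^{1/2+\theta-5\delta}$ integers $n\in[N,2N]$ such that*

$$|D_n(t)|\ge\tfrac12N^\theta,\qquad|D_n(t)-W_n(t)|>\lambda(|D_n(t)|\log n)^{1/2}.\tag{23}$$

PROOF. Fix $\mu$ with $\lambda<\mu<(2-2\theta)^{1/2}$. Take $\delta$ so small that $\mu^2/2<1-\theta-7\delta$ and $4\delta<\theta<\frac12-3\delta$. Put

$$\kappa=N^\theta,\qquad h=\kappa/N,\qquad\Delta=\kappa N^{-\delta},\qquad m=N^{1-\delta}.$$

We first check three properties of the sample.

First, apply Fact 2 to the bandwidths $2^{-i}$, $i\ge1$, and use monotonicity and $\Omega_n(\cdot)\le2\Omega_n(\frac12)$. This shows that with probability $1-O(N^{-1})$,

$$\Omega_n(w/N)\le w^{1/2}\log N\qquad\text{for all }n\le2N,\ w\ge(\log N)^2.\tag{24}$$

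Second, $D_N$ has a zero in $[N^{-\delta},\frac12]$ with probability $1-O(N^{-\delta/2})$. Otherwise an excursion of length at least $N/3$ starts before time $N^{1-\delta}$. By Fact 4 this has probability at most

$$\frac1{r_N}\sum_{0\le j<N^{1-\delta}}r_j\sum_{N/3\le l\le N-j}\frac{r_l}{l}\,r_{N-j-l}\le CN^{-\delta/2}.$$

Third, call a cell $(t,t+h]$, $t\in h\mathbb Z$, *heavy* if

$$D_N(t+h)-D_N(t)>\mu(\kappa\log N)^{1/2}.$$

By Stirling's formula, a cell in $[0,1]$ is heavy with probability at least $N^{-\mu^2/2+o(1)}$. By Fact 3, a given string of $\lfloor N^{1-\theta-6\delta}\rfloor-2$ consecutive cells contains no heavy cell with probability at most $\exp(-N^\delta)$, for large $N$. There are at most $N$ such strings. So with probability $1-O(N^{-1})$, every subinterval of $[0,1]$ of length $N^{-6\delta}$ contains a heavy cell.

Combine the last two properties with (24) for $n=N$. With probability $1-O(N^{-\delta/2})$ we can choose, as a function of $U_1,\dots,U_N$, a heavy cell $(t,t+h]$ such that

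$$N^{-\delta}\le t\le\tfrac34,\qquad|D_N(t)|\le N^{1/2-3\delta}\log N .$$

Condition on $U_1,\dots,U_N$. Then $(D_n(t))_{n\ge N}$ is a random walk whose steps are centered, are bounded by 1 and have variance $v=t(1-t)\ge N^{-\delta}/4$. Put $K=(vm)^{1/2}$, so that $K\ge N^{1/2-\delta}/2$.

Suppose that this walk is at distance $d$ from $-\kappa$, and let $\sigma$ be the time it needs to come within distance 1 of $-\kappa$. Then

$$E(\sigma\wedge m)\le3(d+1)m/K.\tag{25}$$

This is trivial if $d\le1$ or $d\ge K$. Otherwise, stop the walk when it reaches or crosses $-\kappa$, or when its distance from $-\kappa$ is at least $K$. By Wald's identities, the second alternative has probability at most $(d+1)/K$, and the mean stopping time is at most $(d+1)(K+1)/v$. These two bounds give (25).

Now alternate between two phases: a *wait* until the walk is within distance 1 of $-\kappa$, and a *run* of $\ell=\lfloor\Delta^2N^{-\delta}\rfloor$ steps. Do this $J=\lceil N^{1/2-2\delta}/\Delta\rceil$ times. The first wait starts at distance at most $N^{1/2-2\delta}$ from $-\kappa$. Each later wait starts at expected distance at most $1+\ell^{1/2}\le2\Delta$. By (25) and Markov's inequality, the total waiting time exceeds $m/2$ with probability at most

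$$C(N^{1/2-2\delta}+J\Delta)/K=O(N^{-\delta}).$$

The runs take $J\ell\sim N^{1/2+\theta-4\delta}=o(m)$ steps in all. By Hoeffding's maximal inequality, the walk moves by more than $\Delta$ during some run with probability at most $2J\exp(-2N^\delta)$. Hence, with conditional probability $1-O(N^{-\delta})$, there are at least $N^{1/2+\theta-5\delta}$ integers $n\in[N,N+m]$ with

$$|D_n(t)+\kappa|\le2\Delta.\tag{26}$$

Meanwhile the cell keeps almost all of its excess. By Kolmogorov's maximal inequality, with conditional probability at least $1-mh/\kappa=1-N^{-\delta}$,

$$D_n(t+h)-D_n(t)>\mu(\kappa\log N)^{1/2}-\kappa^{1/2}\qquad\text{for all }n\in[N,N+m].\tag{27}$$

Assume (24) and (27), and let $n\in[N,N+m]$ satisfy (26). From (10) and (24) we get first $|W_n(t)|\le2\kappa$, and then $|D_n(t)-W_n(t)|\le2\kappa^{1/2}\log N\le\Delta$. Therefore

$$Q_n(t)=t-W_n(t)/n=t+h+O(\Delta/N).$$

Using (10), (24) and (27), we conclude that

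$$W_n(t)-D_n(t)\ge D_n(t+h)-D_n(t)-O(\Delta^{1/2}\log N)\ge(\mu-o(1))(\kappa\log N)^{1/2}.$$

Since $|D_n(t)|\sim\kappa$ and $\mu>\lambda$, (23) holds for large $N$. $\square$

PROOF OF (7). By (20), the expected number of $n\le N$ with $S_n>\lambda$ is at most $N^{(3-\lambda^2)/2+o(1)}$. Markov's inequality and the Borel-Cantelli lemma along $N=2^j$ give the upper bound.

For the lower bound choose $\theta$ with $\frac12-\gamma<\theta<1-\lambda^2/2$. This is possible, and $0<\theta<\frac12$, because $1<\lambda^2<1+2\gamma\le2$. By (5), $k_n\le\frac12N^\theta$ for $n\in[N,2N]$ and large $N$. Hence (23) implies $S_n>\lambda$, by (9). Apply Lemma 4 and the Borel-Cantelli lemma along $N=2^j$. Since the count is monotone in $N$, the liminf of the ratio in (7) is at least $\frac12+\theta-5\delta$ almost surely. Let $\delta\downarrow0$ and then $\theta\uparrow1-\lambda^2/2$. $\square$

PROOF OF (6). By part (a), $S_n\to1$ almost surely along a subsequence. Together with (11), this gives the liminf. The lower bound for the limsup follows from (7) if $\gamma>0$, and from (11) if $\gamma=0$. For the upper bound we show that

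$$\limsup_{n\to\infty}\ \sup_{k_n\le w\le n^{2/3}}\frac{\Omega_n(w/n)}{(w\log n)^{1/2}}\le(1+2\gamma)^{1/2}\quad\text{a.s.}\tag{28}$$

Fix $\lambda>(1+2\gamma)^{1/2}$ and $\varepsilon\in(0,1)$. Let $N=N_j=\lceil(1+\varepsilon)^j\rceil$ and $\kappa=\min\{k_n:N_{j-1}\le n\le N_j\}$. Consider the $O(\log N)$ bandwidths $h=(1+\varepsilon)^i\kappa/N$, $i\ge0$, that do not exceed $N^{-1/4}$. For each of them put $z=(Nh\log N)^{1/2}$. By (4) and (5), uniformly in these $h$,

$$z=o(Nh),\qquad1/h\le N^{1/2+\gamma+o(1)}.$$

Fact 2, with $\delta$ small, shows that for some $c>0$ and all large $j$,

$$P(\Omega_N(h)\ge\lambda z)\le N^{-c},\qquad\max_{m\le\varepsilon N}P(\Omega_m(h)\ge2\varepsilon^{1/2}z)\le\tfrac12 .$$

Now $\Omega_n(h)$ is a seminorm of a sum of $n$ independent, identically distributed random functions, and $N_j-N_{j-1}\le\varepsilon N$ for large $j$. So Ottaviani's inequality gives

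$$P\Big(\max_{N_{j-1}\le n\le N_j}\Omega_n(h)>(\lambda+2\varepsilon^{1/2})z\Big)\le2N^{-c}.$$

These bounds are summable over $h$ and $j$. Rounding $w/n$ up to the next bandwidth, we see that the left side of (28) is almost surely at most $(1+\varepsilon)(\lambda+2\varepsilon^{1/2})$. This proves (28).

Almost surely $\|W_n\|=\|D_n\|\le n^{2/3}$ for large $n$. Put $w=|W_n(t)|\vee k_n$. By (10) and (28), uniformly in $t$,

$$|D_n(t)-W_n(t)|\le((1+2\gamma)^{1/2}+o(1))(w\log n)^{1/2}.$$

The right side is $o(w)$ by (4). Hence $w\sim|D_n(t)|\vee k_n$ uniformly in $t$, and (9) completes the proof. $\square$

PROOF OF THEOREM 1(c). If $\log(1/a_n)=o(\log n)$, then (4) and (5) hold with $\gamma=0$, and (6) gives $S_n\to1$ a.s.

Otherwise there are $\gamma'\in(0,\frac12)$ and integers $N_j\ge2^j$ with $a_{N_j}\le N_j^{-\gamma'}$. Choose $\theta\in(\frac12-\gamma',\frac12)$ and $\lambda\in(1,(2-2\theta)^{1/2})$. Since $a_n$ is non-increasing, $k_n\le\frac12N_j^\theta$ for all $n\in[N_j,2N_j]$ and large $j$. By Lemma 4 and the Borel-Cantelli lemma, $\limsup_nS_n\ge\lambda>1$ almost surely. $\square$

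## References

**Bahadur, R.R.** (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577-580.

**Darling, D.A. and Erdős, P.** (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143-155.

**Deheuvels, P.** (1997). Strong laws for local quantile processes. *Ann. Probab.* **25** 2007-2054.

**Deheuvels, P.** (2000). Strong approximation of quantile processes by iterated Kiefer processes. *Ann. Probab.* **28** 909-945.

**Deheuvels, P. and Mason, D.M.** (1990). Bahadur-Kiefer-type processes. *Ann. Probab.* **18** 669-697.

**Dwass, M.** (1961). Random crossings of cumulative distribution functions. *Pacific J. Math.* **11** 127-134.

**Dwass, M.** (1974). Poisson processes and distribution-free statistics. *Adv. in Appl. Probab.* **6** 359-375.

**Einmahl, J.H.J.** (1996). A short and elementary proof of the main Bahadur-Kiefer theorem. *Ann. Probab.* **24** 526-531. Also Memorandum COSOR 94-26, Eindhoven University of Technology, 1994.

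**Einmahl, J.H.J. and Mason, D.M.** (1988). Strong limit theorems for weighted quantile processes. *Ann. Probab.* **16** 1623-1643.

**Ethier, S.N. and Kurtz, T.G.** (1986). *Markov Processes: Characterization and Convergence*. Wiley, New York.

**Kabluchko, Z.** (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

**Kiefer, J.** (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323-1342.

**Kiefer, J.** (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. Puri, ed.) 299-319. Cambridge Univ. Press, London.

**Komlós, J., Major, P. and Tusnády, G.** (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111-131 and **34** 33-58.

**Mallows, C.L.** (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422-424.

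**Mason, D.M., Shorack, G.R. and Wellner, J.A.** (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete* **65** 83-97.

**Mogul'skii, A.A.** (1979). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24** 405-413.

**Pickands, J.** (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51-73.

**Shorack, G.R.** (1982). Kiefer's theorem via the Hungarian construction. *Z. Wahrsch. Verw. Gebiete* **61** 369-373.

**Shorack, G.R. and Wellner, J.A.** (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

**Stute, W.** (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86-107.

**Varron, D.** (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.
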